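# The worst-case tolerance of the Monte Carlo replica method in polynomial theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine by how much the Monte Carlo replica method can understate the true error of a fit. We consider Gaussian data generated by a polynomial theory with $k$ parameters, replicas obtained by exact global minimisation, and errors measured on the vector of fitted predictions in the $\chi^2$ norm. At a fixed confidence level, we prove that the worst-case ratio of the true error to the spread of the replicas is of order $k^{1/4}$ for quadratic and cubic theories, and of order $\sqrt{k/\log k}$ for every fixed degree from four upwards. The upper bounds hold for any number of datapoints and any true parameter value, with no condition on the curvature or on the rank of the Jacobian. The main step is a dimension-free lower bound on the spread in degree at most three. By contrast, Bayesian posteriors with a flat or a Jeffreys prior admit no finite bound over quadratic theories with two or three parameters, respectively.

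**Keywords:** Monte Carlo Replicas, Closure Tests, Global Fits, Parton Distributions, SMEFT

## 1 Introduction

An uncertainty estimate is meant to indicate how far a fit lies from the truth. When there is reason to think that it is too small, a familiar remedy in global fits is to enlarge it by a factor called a *tolerance*; see for example Ref. [1]. The size of the tolerance that a method can require is therefore a basic measure of its reliability.

This paper is concerned with the *Monte Carlo replica method*, in which a theory is refitted to many noisy copies of the data and the spread of the fits is quoted as the uncertainty. It has been used to determine parton distribution functions (PDFs) [2], Wilson coefficients of the Standard Model Effective Field Theory (SMEFT) [3], and both at once [4].

For linear theories, the replicas follow the flat-prior Bayesian posterior [5]. Costantini, Madigan, Mantani and Moore [6] derived their distribution for non-linear theories. They showed that it can contain delta functions, and in a quadratic toy PDF fit they found replica uncertainties up to 90% smaller than Bayesian ones. Costantini [7] has since expressed the leading-order discrepancy through the residual-weighted Hessian at a non-degenerate best fit. Both works take the Bayesian answer as the reference. The comparison with the *truth* is made in closure tests, through the bias-to-variance ratio and related quantities [2, 5, 8], and for non-linear theories these tests are numerical.

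The closest statistical results that we know of concern least squares over convex sets. Chatterjee [9] gave a convex set in $\mathbb R^n$ on which least squares has error of order at least $n^{1/4}$, although bounded error is achievable. Kur, Putterman and Rakhlin [10] showed that such failures are due to bias, and also bounded the variance from below in the worst case over the truth. Wainwright [11] obtained error bounds from a different refitting procedure, under a non-expansiveness assumption. Polynomial theories are in general not convex, and their best fits can jump as the data vary. To our knowledge, the following question has not been considered: *how badly can the replicas understate the true error, and how does this depend on the degree of the theory?*

We answer it, up to constants, for correctly specified polynomial theories with Gaussian data and exact global minimisation. We measure the error and the spread on the whole vector of fitted predictions, in the $\chi^2$ norm. With $k$ parameters and a fixed confidence level, the result is as follows.

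| Degree of the theory | Order of the worst-case tolerance |
|---|---|
| $1$ | $1$ |
| $2$ or $3$ | $k^{1/4}$ |
| any fixed $D\ge4$ | $\sqrt{k/\log k}$ |

The change at degree four arises because a quartic theory can trap almost all of the replicas in a tiny region, whereas a quadratic or cubic theory cannot. We also show that flat and Jeffreys priors have *infinite* worst-case tolerance on quadratic theories. By this criterion, the replicas have a guarantee that these Bayesian methods lack.

The paper is organised as follows. In Sect. 2 we define the tolerance, prove the upper bounds, and give toy examples which attain them. In Sect. 3 we discuss SMEFT and PDF fits, show that the bounds do not extend to individual coefficients, and make the comparison with Bayesian fits. We conclude in Sect. 4.

## 2 The mathematics of the replica tolerance

This section contains the main results. In brief, the true error is at most a constant times the geometric mean of the spread and $\sqrt k$, so the tolerance is decided by how small the spread can become. We state the results in Sect. 2.1, treat general degree in Sect. 2.2, and obtain the improvement for degree at most three in Sect. 2.3. The matching examples are in Sect. 2.4.

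### 2.1 True error vs replica spread

Let $t:\mathbb R^k\to\mathbb R^n$ give the predictions for $n$ datapoints in terms of $k\ge2$ parameters. Let $\Sigma$ be a known positive definite covariance matrix, and write $\|v\|^2=v^T\Sigma^{-1}v$. The data are $d_0\sim\mathcal N(t(c_*),\Sigma)$, where $c_*$ is the true parameter value. The pseudodata and the corresponding replica are
$$
d_p=d_0+\xi,\qquad c_p(d_p)\in\operatorname*{arg\,min}_c\|d_p-t(c)\|^2, \tag{2.1}
$$
where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $d_0$.

By a *theory of degree $D$* we mean a non-constant polynomial map of degree at most $D$ for which the minimum in Eq. (2.1) is attained for almost every $d_p$. The last condition is needed to define the method. Multiple minima and flat directions are allowed. The minimisers form a semialgebraic family, so we can fix a measurable choice of $c_p$.

The central prediction, its *true error* $b$ and the *spread* $s$ are the following functions of the data:
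$$
\bar t=\mathbb E_\xi\, t(c_p),\qquad b=\|\bar t-t(c_*)\|,\qquad s^2=\mathbb E_\xi\|t(c_p)-\bar t\|^2. \tag{2.2}
$$
For $0<\alpha<1$, the *worst-case tolerance* $T_D(k,\alpha)$ is the infimum of the numbers $T$ such that $\Pr(b>Ts)\le\alpha$ for all theories of degree $D$ with $k$ parameters, and all $n$, $\Sigma$ and $c_*$. We also consider
$$
R=\big(\mathbb E b^2/\mathbb E s^2\big)^{1/2},
$$
which is the bias-to-variance ratio of Refs. [2, 5], evaluated on the fitted data.

**Theorem 1.** *For every $D$ and $\alpha$ there is a constant $C=C(D,\alpha)$ such that, for every theory of degree $D$ and all $n,\Sigma,c_*$, the following hold with probability at least $1-\alpha$:*
$$
b\le C\,k^{1/4}s^{1/2}, \tag{2.3}
$$
$$
s\ge\frac{\log k}{C\sqrt k}, \tag{2.4}
$$
$$
s\ge\frac1C\quad\text{if } D\le3. \tag{2.5}
$$

**Theorem 2.** *Up to positive factors depending only on $D$ and $\alpha$,*
$$
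T_1\asymp1,\qquad T_2\asymp T_3\asymp k^{1/4},\qquad T_D\asymp\sqrt{k/\log k}\quad(D\ge4).
$$
*The supremum of $R$ over the same theories, covariances and true values has the same order in each case.*

**Coordinates on data space.** In the proofs we choose coordinates in which $t(c_*)=0$ and $\Sigma=I/2$. The pseudodata $x=d_0+\xi$ are then standard normal when both sources of noise are averaged over. We measure $b$ and $s$ in the Euclidean norm $|\cdot|$, which divides both by $\sqrt2$.

The theory surface $\mathcal T=t(\mathbb R^k)$ is connected, unbounded and contains $0$. Put $P(x)=t(c_p(x))$ and
$$
\phi(x)=\sup_{p\in\mathcal T}\Big(x\cdot p-\tfrac12|p|^2\Big),\qquad L_x(p)=\phi(x)-x\cdot p+\tfrac12|p|^2. \tag{2.6}
$$
Thus $L_x\ge0$ on $\mathcal T$, and $L_x(P(x))=0$. The point $P(x)$ is a subgradient of the convex function $\phi$, so it is unique for almost every $x$. Since $0\in\mathcal T$,
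$$
\phi\ge0,\qquad |P(x)|^2\le2x\cdot P(x),\qquad |P(x)|\le2|x|. \tag{2.7}
$$

The number of parameters enters only through the secant directions of $\mathcal T$. For a standard normal vector $Z$, we show in App. A that
$$
W(x):=\sup_{p\ne q\in\mathcal T}\frac{x\cdot(p-q)}{|p-q|}\quad\text{satisfies}\quad \mathbb E\,W(Z)^2\le C(D)\,k. \tag{2.8}
$$

We use two standard facts about the standard normal law [12]. By the Poincaré inequality, an $M$-Lipschitz function has variance at most $M^2$. By isoperimetry, enlarging a set of probability at least $\alpha$ by the distance $\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)}$ gives a set of probability at least $1-\beta$. Constants $C$ may change from line to line.

### 2.2 Calculation of the tolerance in general degree

In this subsection, $C$ may depend on $D$ and $\alpha$. We call the fit *$(\delta,\epsilon)$-localised* if there is a fixed point $a\in\mathcal T$ such that
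$$
A=\{x:|P(x)-a|\le\delta\}
$$
has probability at least $1-\epsilon$.

**From a small spread to a localised fit.** If the spread is small for a fraction of the datasets, then nearly all datasets have their replicas near one common point.

**Lemma 1.** *If $\Pr(s\le\sigma)\ge\alpha$, then for every $\epsilon\in(0,1)$ the fit is $(K\sigma,\epsilon)$-localised, where $K=256\,\alpha^{-2}\epsilon^{-3}$.*

*Proof.* Let $\rho=\sqrt{2\log(1/\alpha)}+\sqrt{2\log(4/\epsilon)}$, so that $e^{\rho^2/2}\le16/(\alpha\epsilon)^2$. With probability at least $1-\epsilon/4$, there is a dataset $d$ with $s(d)\le\sigma$ and $\|d_0-d\|\le\rho$. The likelihood ratio of $\mathcal N(d_0,\Sigma)$ to $\mathcal N(d,\Sigma)$ then has second moment at most $e^{\rho^2}$. By Cauchy–Schwarz,
$$
\mathbb E_\xi|P(d_0+\xi)-\bar t(d)|\le e^{\rho^2/2}\sigma.
$$
For an independent copy $\xi'$ of $\xi$, the triangle inequality and Markov's inequality give
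$$
\Pr\big(|P(d_0+\xi)-P(d_0+\xi')|>K\sigma/2\big)\le\frac\epsilon4+\frac{4e^{\rho^2/2}}{K}\le\frac\epsilon2 .
$$
In our coordinates $d_0$ and $\xi$ have the same law. The same bound therefore holds for $P(d_0+\xi')$ and $P(d_0'+\xi')$, where $d_0'$ is an independent copy of $d_0$. Hence the independent vectors $x=d_0+\xi$ and $x'=d_0'+\xi'$ satisfy $|P(x)-P(x')|\le K\sigma$ with probability at least $1-\epsilon$. By Fubini's theorem we can fix a suitable $x'$ and take $a=P(x')$. ∎

**The true error.** Define $g(x)=x\cdot(P(x)-P(-x))$. Eq. (2.7), applied at $x$ and $-x$, and the definition of $W$ give
$$
|P(x)|^2\le2g(x),\qquad\text{and}\qquad g(x)\le2\delta\,W(x)\ \text{ if }\pm x\in A. \tag{2.9}
$$

Let $\sigma$ be an $\alpha$-quantile of $s$, so that $\Pr(s<\sigma)\le\alpha\le\Pr(s\le\sigma)$. Apply Lemma 1 with $\epsilon=\alpha$. By Eqs. (2.8) and (2.9), the bound $|P(x)|^2\le C\sqrt k\,\sigma$ fails with probability at most $3\alpha$. Outside a set of data of probability $6\alpha$, it therefore holds for at least half of the replicas. At least three quarters of the replicas satisfy $|P(x)-\bar t|\le2s$. For such data,
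$$
b\le2s+Ck^{1/4}\sigma^{1/2}.
$$
Eq. (2.7) also gives $|P(x)|\le2W(x)$, so $\mathbb Es^2\le Ck$. Outside a further set of probability $2\alpha$, we thus have $\sigma\le s\le C\sqrt k$. This proves Eq. (2.3) after renaming $\alpha$.

There is also a mean-square version. By Eq. (2.7) and the symmetry between $d_0$ and $\xi$,
$$
\mathbb Eb^2\le\mathbb E|P(x)|^2\le4\,\mathbb E\,\xi\cdot\big(P(d_0+\xi)-P(d_0+\xi')\big)\le C\sqrt{k\,\mathbb Es^2}. \tag{2.10}
$$
The subtracted term has mean zero, and the last step is Cauchy–Schwarz with Eq. (2.8).

**The depth of a localised fit.** Suppose that the fit is $(\delta,\epsilon)$-localised with $0<\delta\le1$ and $\epsilon\le1/20$. For $r\ge\delta$, let
$$
f_r(x)=\sup\Big\{x\cdot(p-a)-\tfrac12|p|^2:\ p\in\mathcal T,\ |p-a|\le r\Big\},
$$
and put $f=f_\delta$ and $\mu=\mathbb Ef(x)$. The function $f_r$ is convex and $r$-Lipschitz. For $x\in A$ we have $f_r(x)=f(x)=\phi(x)-a\cdot x$.

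Call $x$ *typical* if $\pm x\in A$ and $|f(\pm x)-\mu|\le10$. By the Poincaré and Chebyshev inequalities, this has probability at least $0.88$. For typical $x$ we have $2\mu+20\ge\phi(x)+\phi(-x)\ge0$. The *depth*
$$
h=\mu+11+|a|^2
$$
therefore satisfies $h\ge1+|a|^2$.

**Lemma 2.** *There is an absolute constant $C_0$ such that $h\ge\log(1/\epsilon)/C_0$. Moreover, for typical $x$ and all $p\in\mathcal T$,*
$$
x\cdot(P(x)-a)\ge h/4-21, \tag{2.11}
$$
$$
|x\cdot(p-a)|\le h+|p-a|^2,\qquad L_x(p)\le2h+2|p-a|^2. \tag{2.12}
$$

*Proof.* The left side of Eq. (2.11) equals $f(x)+|P(x)|^2/2$. This is at least $\mu-10+|a|^2/4-1/2$, which is at least $h/4-21$ because $\mu+10\ge0$.

For Eq. (2.12), note that
$$
L_{\pm x}(p)=f(\pm x)\mp x\cdot(p-a)+\tfrac12|p|^2\ge0,\qquad \tfrac12|p|^2\le|a|^2+|p-a|^2.
$$
The two signs give the first bound. The inequality $L_x\le L_x+L_{-x}$ gives the second.

To bound $h$, choose $q\in\mathcal T$ with $|q-a|=2\sqrt h$, which is possible because $\mathcal T$ is connected and unbounded. Then $|q|^2\le9h$. Let $\zeta$ be the component of $x$ along $q-a$, and let $x_\perp$ be the orthogonal part. Jensen's inequality gives $\mathbb Ef(x_\perp)\le\mu$, so $f(x_\perp)\le h$ with probability at least $0.99$. If in addition $\zeta\ge6\sqrt h$, then
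$$
x\cdot(q-a)-\tfrac12|q|^2\ge2\sqrt h\,\zeta-\tfrac92h>h+\zeta\ge f(x),
$$
so $x\notin A$. By independence, $\epsilon\ge0.99\Pr(\zeta\ge6\sqrt h)\ge e^{-C_0h}$. ∎

**The smallest possible spread.** Suppose that $\Pr(s\le\sigma)\ge\alpha$ for some $\sigma>0$. Lemma 1 with $\epsilon=1/20$, together with Eqs. (2.8) and (2.9), gives $g(x)\le C\sigma\sqrt k$ with probability at least $0.8$.

Apply Lemma 1 again with $\epsilon=\epsilon_0k^{-1/12}$, where $\epsilon_0$ is a small absolute constant. Then $K\le Ck^{1/4}$. If $K\sigma>1$, we have $\sigma\ge k^{-1/4}/C$. Otherwise Lemma 2 applies, and Eq. (2.11) at $x$ and $-x$ gives
$$
g(x)\ge h/2-42\ge(\log k)/C
$$
with probability at least $0.88$. The two bounds on $g$ then hold at a common point. In either case $\sigma\ge\log k/(C\sqrt k)$, which proves Eq. (2.4).

### 2.3 Calculation of the tolerance in quadratic and cubic theories

By Lemma 1, Eq. (2.5) is a consequence of the following statement.

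**Proposition 3.** *There is an absolute constant $\delta>0$ such that no theory of degree three has a $(\delta,\delta)$-localised fit.*

Suppose that the fit is $(\delta,\delta)$-localised. All constants in this subsection are absolute. We take $\delta$ as small as needed, so that $h$ is as large as needed by Lemma 2. We first show that long, nearly straight curves of good fits pass through many of the replicas. We then show that the noise would move the replicas along these curves, which gives a contradiction.

**Curves through the replicas.** This is the only step that uses $D\le3$.

**Lemma 4.** *There are a set $B\subset A$ of probability at least $1/4$ and unit vectors $u(x)$, $x\in B$, with the following property. For each $0<\ell\le h^{1/4}$ there are points $p_\pm(x)\in\mathcal T$ such that*
$$
|p_\pm-a\mp\ell u|\le\eta:=\delta+C\ell^2/\sqrt h,\qquad L_x(p_\pm)\le C\ell^2. \tag{2.13}
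$$
*All these choices are measurable in $x$.*

*Proof.* Let $x,x'$ be independent. With probability at least $1/2$, both are typical and
$$
x\cdot(P(x')-a)\le10,\qquad x'\cdot(P(x)-a)\le10.
$$
Join the two replicas by a straight line in parameter space, and consider its image
$$
\gamma(\lambda)=t\big((1-\lambda)c_p(x)+\lambda c_p(x')\big),\qquad\lambda\in\mathbb R.
$$
Exchanging $x$ and $x'$ reverses this curve. With probability at least $1/4$, the conditions above therefore hold together with $V:=|\gamma'(0)|\ge|\gamma'(1)|$. Fix $x'$ so that the set $B$ of such $x$ has probability at least $1/4$.

For $x\in B$, let $\psi(\lambda)=x\cdot(\gamma(\lambda)-a)$. By Eq. (2.11), $\psi(0)-\psi(1)\ge h/4-31\ge h/5$. The Markov brothers' inequality says that a cubic on $[-90,90]$ satisfies $\max|\psi'|\le\frac{9}{90}\max|\psi|$. Hence $|\psi|\ge2h$ at some point of this interval. At that point, Eq. (2.12) forces $|\gamma-a|\ge\sqrt h$.

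A cubic curve is a fixed linear combination of its values and velocities at $0$ and $1$, by Hermite interpolation. Both $\gamma(0)$ and $\gamma(1)$ lie within distance $1$ of $a$. It follows that
$$
|\gamma-a|+|\gamma''|\le C(1+V)\quad\text{on }[-90,90],
$$
and so $V\ge\sqrt h/C\ge1$.

By Eq. (2.12), $L_x(\gamma(\lambda))\le CV^2$ on $[-1,1]$. This is a non-negative polynomial of degree at most six which vanishes at $0$. Its coefficients are $O(V^2)$, and its constant and linear coefficients vanish. Thus $L_x(\gamma(\lambda))\le CV^2\lambda^2$ for $|\lambda|\le1$.

Take $u=\gamma'(0)/V$ and $p_\pm=\gamma(\pm\ell/V)$, noting that $\ell/V\le1$ for large $h$. The second bound in Eq. (2.13) follows at once. The first follows from Taylor's theorem and $|\gamma''|\le CV$. ∎

**Noisy observations of the direction.** The direction $u$ depends on the pseudodata, possibly very erratically, so we cannot treat the noise along $u$ as an independent Gaussian. We shall separate the two using the following published results. Here $\mathrm{KL}$ denotes relative entropy with respect to the standard normal law.

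* *Talagrand's inequality* [13]. If $\mathrm{KL}(X)<\infty$, the optimal transport map sends $X$ to a standard normal vector $X'$ with $\mathbb E|X-X'|^2\le2\,\mathrm{KL}(X)$. In particular, an $M$-Lipschitz function has means at $X$ and $X'$ which differ by at most $M\sqrt{2\,\mathrm{KL}(X)}$.
* *The I-MMSE identity* [14]. Let $U$ be bounded and independent of a standard normal $Z$, and put $e(\tau)=\mathbb E\big|U-\mathbb E[U\mid\sqrt\tau\,U+Z]\big|^2$. Then $e$ is non-increasing, and the mutual information is $I(U;\sqrt\tau\,U+Z)=\frac12\int_0^\tau e$.

Two such observations with independent noises are equivalent to a single one whose strength $\tau$ is the sum of their strengths.

Let $X$ be standard normal conditioned on $B$, so that $\mathrm{KL}(X)\le\log4$. Let $\varsigma$ be an independent uniform sign, and take $U=\varsigma\,u(X)$. Then $0\le e\le1$. Revealing $X$ can only reduce the estimation error, and it leaves the problem of estimating a sign in Gaussian noise. Hence
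$$
e(2)\ge e_*>0 \tag{2.14}
$$
for an absolute constant $e_*$.

Fix $\ell\le h^{1/4}$ such that $\eta\le\ell$, and write $F=f_{2\ell}$. Using $p_\varsigma(X)$ in the definition of $F$, Eq. (2.13) gives, for every $y$,
$$
F(y)\ge f(X)+\ell\,(y-X)\cdot U-\eta|y-X|-C\ell^2. \tag{2.15}
$$
We also have
$$
\mathbb Ef(X)\ge\mu-2\delta,\qquad \mathbb EF(Z)\le\mu+4\ell\sqrt\delta. \tag{2.16}
$$
The first bound is Talagrand's inequality. For the second, $G=F-f$ is $3\ell$-Lipschitz and vanishes on $A$. Cauchy–Schwarz and Poincaré therefore give $(\mathbb EG)^2\le\delta\,\mathbb EG^2\le\delta\big(9\ell^2+(\mathbb EG)^2\big)$.

**The direction is hard to estimate.** We claim that, for all $\tau\ge1$,
$$
\Delta:=e(2\tau)-e(4\tau)\le C\,\delta^{1/4}\min(\tau,h)^{-1/8}. \tag{2.17}
$$
The idea is that a large $\Delta$ would let us build an almost standard normal vector $Y$ at which $F$ is too large.

Let $J$ be a positive integer and put $\rho^2=\tau/J$. Dividing $[\tau,2\tau]$ into $J$ equal parts, we find $\tau_1\in[\tau,2\tau]$ with
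$$
e(\tau_1)-e(\tau_1+\rho^2)\le1/J. \tag{2.18}
$$
The device of choosing a strength at which $e$ is almost flat comes from work on stochastic localisation [15, 16]. With fresh standard normal vectors $Z_1,Z_2$, define
$$
O_1=\sqrt{\tau_1}\,U+Z_1,\qquad O_2=\sqrt{4\tau-\tau_1}\,U+Z_2,\qquad O=(O_1,O_2).
$$

We first make the pseudodata independent of $O$. The conditional law of $X$ given $O$ has average relative entropy
$$
I(X;O)+\mathrm{KL}(X)\le I(U;O)+\log4\le2\tau+\log4.
$$
Apply the optimal transport map for each value of $O$. This gives a standard normal vector $X'$, independent of $O$, with $\mathbb E|X-X'|^2\le7\tau$. The conditional law of $X$, and hence the transport map, is the same at $O$ and at $-O$. Reversing the signs of $\varsigma,Z_1,Z_2$ therefore fixes $X$ and $X'$ and reverses $U$. It follows that
$$
\mathbb E\,(X'-X)\cdot U=0.
$$

Next, draw $U'$ from the conditional law of $U$ given $O$, using fresh randomness, and set
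$$
Y=X'+\rho\,\big(U'-\mathbb E[U\mid O_1]\big).
$$
Then $\mathbb E|Y-X|\le4\sqrt\tau$. Since $\mathbb E\,U'\cdot U=1-e(4\tau)$ and $\mathbb E\big(\mathbb E[U\mid O_1]\cdot U\big)=1-e(\tau_1)$,
$$
\mathbb E\,(Y-X)\cdot U=\rho\,\big(e(\tau_1)-e(4\tau)\big)\ge\rho\Delta. \tag{2.19}
$$

The pair $(U',O_1)$ has the law of $(U,O_1)$ and is independent of $X'$. Given $O_1$, the vector $Y$ is thus a mixture of shifted standard normals. The average relative entropy of this mixture is
$$
\tfrac12\rho^2e(\tau_1)-I(U';Y\mid O_1)=\frac12\int_{\tau_1}^{\tau_1+\rho^2}\big(e(\tau_1)-e(\tau')\big)\,d\tau'\le\frac{\rho^2}{2J},
$$
by the chain rule, the I-MMSE identity and Eq. (2.18). By convexity, $\mathrm{KL}(Y)\le\rho^2/(2J)$. Talagrand's inequality now gives
$$
\mathbb EF(Y)\le\mathbb EF(Z)+2\ell\rho/\sqrt J. \tag{2.20}
$$

Put $y=Y$ in Eq. (2.15) and take expectations. Using Eqs. (2.16), (2.19) and (2.20), together with $\delta\le\eta$, and dividing by $\ell\rho$, we obtain
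$$
\Delta\le\frac2{\sqrt J}+C\sqrt J\left(\frac\eta\ell+\frac{\ell+\sqrt\delta}{\sqrt\tau}\right).
$$
Choose $\ell=\sqrt\delta\,\min(\tau,h)^{1/4}$ and write $\omega=\sqrt\delta\,\min(\tau,h)^{-1/4}$. The bracket is then at most $C\omega$. In particular $\eta\le\ell$ for small $\delta$, as required. Taking $J=\lceil1/\omega\rceil$ proves Eq. (2.17).

Now sum Eq. (2.17) over the powers of two with $1\le\tau\le h^2$. The terms with $\tau\le h$ form a geometric series. The others contribute at most $C\delta^{1/4}h^{-1/8}\log h$. With Eq. (2.14), this gives
$$
e(h^2)\ge e_*-C\delta^{1/4}. \tag{2.21}
$$

**The direction is easy to estimate.** Take instead $\ell=h^{1/4}$, so that $\eta\le C\le\ell$. Let $\mathcal K$ be the closure of $\{(p-a)/\ell:p\in\mathcal T,\ |p-a|\le2\ell\}$. It contains $\tilde U=(p_\varsigma(X)-a)/\ell$, and $|\tilde U-U|\le Ch^{-1/4}$. By Eq. (2.16),
$$
\mathbb E\max_{w\in\mathcal K}Z\cdot w\le\frac{\mathbb EF(Z)+(|a|+2\ell)^2/2}{\ell}\le Ch^{3/4}.
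$$
Given the observation $hU+Z$, let $\hat U$ be the point of $\mathcal K$ nearest to $U+Z/h$. Comparing it with $\tilde U$ gives
$$
|\hat U-U|^2\le|\tilde U-U|^2+\frac2h\,Z\cdot(\hat U-\tilde U).
$$
Since $\mathbb E\,Z\cdot\tilde U=0$, we find $e(h^2)\le Ch^{-1/4}$. As $h\ge\log(1/\delta)/C_0$, this contradicts Eq. (2.21) when $\delta$ is small enough. This proves Proposition 3, and completes the proof of Theorem 1. ∎

**Summary.** Eq. (2.3) gives $b/s\le Ck^{1/4}s^{-1/2}$. At any fixed confidence level, we therefore have the following.

* In degree at most three, $s\ge1/C$, and so $b/s\le Ck^{1/4}$.
* In any fixed degree, $s\ge\log k/(C\sqrt k)$, and so $b/s\le C\sqrt{k/\log k}$.

The same bounds hold for $R$, by Eq. (2.10) and the lower bounds on $s$ with $\alpha=1/2$.

### 2.4 Toy examples: linear, quadratic and quartic theories

The following examples complete the proof of Theorem 2.

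**Example 1 - Linear theory.** If the Jacobian has rank $r\ge1$, then in the norm $\|\cdot\|$ we have $s^2=r$, and $b^2$ has the $\chi^2$ law with $r$ degrees of freedom. Hence $R=1$ and $T_1\le\alpha^{-1/2}$. The case $r=1$ bounds every $T_D$ below by a positive constant depending only on $\alpha$. In the remaining examples we may therefore assume that $k$ is large.

**Example 2 - Quadratic theory.** This is a polynomial version of the mechanism in Ref. [9]. Take $\Sigma=I/2$, $c_*=0$ and
$$
t(c)=(c,\ \kappa|c|^2),\qquad\kappa=k^{1/4}.
$$
Write $x=(y,z)\in\mathbb R^k\times\mathbb R$. The replica is $c_p=r\,y/|y|$, where $r>0$ satisfies the stationarity condition
$$
\frac{|y|}{\sqrt k}=2r^3+\frac{r(1-2\kappa z)}{\sqrt k}.
$$
Eq. (2.7) gives $\kappa^2r^4\le2|y|r+2|z|\kappa r^2$. Thus either $r^3\le4|y|/\sqrt k$ or $r^2\le4|z|/\kappa$, and so $\mathbb Er^2\le C$. The stationarity condition then shows that $r\to2^{-1/3}$ in probability. The last component of $P(x)$ is therefore $(2^{-2/3}+o(1))k^{1/4}$ in probability.

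Outside the convex set $\{z\ge\kappa|y|^2\}$, the map $P$ agrees with the projection onto that set, which is $1$-Lipschitz. The set has exponentially small probability in $k$, and both maps are bounded by $2|x|$. By Poincaré, the last component of $P$ has bounded variance. Together with $\mathbb Er^2\le C$, this gives $\mathbb Es^2\le C$.

It follows that $b\ge k^{1/4}/2$ with probability tending to one, while $s$ is bounded in probability. Hence $T_3\ge T_2\ge k^{1/4}/C(\alpha)$, and this theory has $R\ge k^{1/4}/C$.

**Example 3 - Quartic theory.** A quartic curve can have zero velocity at two points and still make a long excursion between them, so the proof of Lemma 4 breaks down. We use this freedom to trap the replicas. Let $m=k-1$, $H=4\sqrt{\log k}$ and $\theta=6H^2/m$. Take $\Sigma=I/2$ and
$$
t(c)=\big(\theta c_0c_1,\ \dots,\ \theta c_0c_m,\ Hc_0+\kappa\,\Omega(c)\big),\qquad
\Omega(c)=c_0^2(1-c_0)^2+\sum_{j=1}^m(c_j^2-1)^2.
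$$
The true value is $c_*=(0,1,\dots,1)$, so that $t(c_*)=0$. For $\kappa>0$ the map is proper, so the minima are attained.

Let $\kappa\to\infty$ at fixed $k$. Any bounded sequence of predictions must have $\Omega\to0$. Its limit points therefore lie in the union of rays
$$
\mathcal T_\infty=\big(\{0\}\times[0,\infty)\big)\cup\big(\{\pm\theta\}^m\times[H,\infty)\big).
$$
Conversely, every point of $\mathcal T_\infty$ is such a limit, as we see by moving $c_1$ slightly away from a zero of $\Omega$. Hence $P$ converges almost everywhere to the nearest-point map $P_\infty$ of $\mathcal T_\infty$. By Eq. (2.7), it also converges in mean square.

Write $x=(y,z)$. Except with probability $Ck^{-8}$, we have $|z|\le H$ and $\sum_j|y_j|\ge m/2$. On this event, $x\cdot p-|p|^2/2$ is at most $H^2/2$ on the ray through the truth. On the other rays it is largest at $p=(\theta\operatorname{sign}y,H)$, where it is at least
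$$
3H^2-18H^4/m-\tfrac32H^2>\tfrac12H^2 .
$$
So $P_\infty(x)$ is this point, which lies at distance $\theta\sqrt m$ from $a=(0,H)$. On the exceptional event we use $|P_\infty|\le2|x|$ and Cauchy–Schwarz. For sufficiently large $\kappa$, we obtain
$$
\mathbb Es^2+\mathbb E|\bar t-a|^2=\mathbb E|P(x)-a|^2\le C(\log k)^2/k.
$$
Thus $b\ge H/2$ with probability tending to one, while $s=O(\log k/\sqrt k)$ in probability. This gives the lower bound of order $\sqrt{k/\log k}$ for $T_D$ and for the supremum of $R$, for every $D\ge4$. Theorem 2 is proved. ∎

## 3 Applications in high energy physics

In this section we identify the fits to which the results apply, and then ask the same question of the Bayesian method.

### 3.1 SMEFT and PDF fits

Dimension-six SMEFT cross-sections of the form used in Ref. [6] are quadratic in the Wilson coefficients. In the grid parametrisation of that reference, deep inelastic cross-sections are linear in the PDF parameters and hadronic cross-sections are quadratic. Multiplying these by linear SMEFT corrections gives a cubic theory. Under the assumptions of Sect. 2.1, all of these fits need a tolerance of at most order $k^{1/4}$, however many datapoints they contain.

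Eq. (2.3) says more when the observed spread is large. If $s^2$ is comparable to $k$, as it is in a linear fit of full rank, then the resulting bound on $b/s$ does not grow with $k$.

A simultaneous fit with quadratic SMEFT corrections has degree four, and for it we prove only the weaker bound. Example 3 is not built from physical cross-sections, so it does not show that such fits attain that bound.

**Individual coefficients.** Eq. (2.5) limits the effect of the delta functions found in Ref. [6]: for most datasets, they cannot collapse the whole vector of predictions. They can still collapse a single coefficient. Take $\Sigma=I/2$ and
$$
t(c_0,v)=(v,\ |v|^2+c_0^2),\qquad v\in\mathbb R^{k-1},
$$
with true value $(c_0,v)=(1,0)$. The theory surface is the solid paraboloid $\{z\ge|y|^2\}$. The pseudodata lie outside it except with probability $Ce^{-k/C}$. They are then projected onto its boundary, where $c_0=0$ exactly. On the exceptional event we have $c_0^2\le z$.

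With high probability, the replica mean and standard deviation of $c_0$ are therefore both exponentially small in $k$, although the true value is $1$. No tolerance polynomial in $k$ can hold coefficient by coefficient.

### 3.2 Comparison with Bayesian fits

Define $b$ and $s$ as in Eq. (2.2), with posterior averages in place of replica averages. If the truth is drawn from a proper prior and that prior is used in the fit, Markov's inequality gives the tolerance $\alpha^{-1/2}$. At a fixed truth the situation is different.

**Proposition 5.** *For every $T$ and every $\alpha<1$, there is a quadratic theory with two parameters, and a true value, for which the flat-prior posterior is proper and $\Pr(b>Ts)>\alpha$. The same holds for the Jeffreys prior with three parameters.*

*Proof.* We treat the flat prior here and the Jeffreys prior in App. B. Both are instances of the familiar effect of prior volume; see for example Ref. [17]. Take $\Sigma=I$, $c_*=0$ and
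$$
t(c)=\big(c_1,\ (c_1-H)c_2,\ \theta c_2\big),\qquad H,\theta>0.
$$
Write the data as $(d_1,d')\in\mathbb R\times\mathbb R^2$. Put $r^2=(c_1-H)^2+\theta^2$ and $w=(c_1-H,\theta)/r$. Integrating out $c_2$ gives a posterior density for $c_1$ proportional to
$$
r^{-1}\exp\Big(-\tfrac12(c_1-d_1)^2+\tfrac12(w\cdot d')^2\Big).
$$
As $\theta\to0$, the integral of this function diverges, while its integral against $(c_1-H)^2$ stays bounded. The posterior mean of $(c_1-H)^2$ therefore tends to zero.

Given $c_1$, the last two predictions equal $w$ times a $\mathcal N(w\cdot d',1)$ variable. For every dataset, it follows that $\liminf b\ge H$ and $\limsup s^2\le1+|d'|^2$. The law of the data depends on neither $H$ nor $\theta$. Choosing $H$ large and then $\theta$ small proves the claim, by Fatou's lemma. ∎

On these same theories, the replica method needs only a tolerance depending on $\alpha$, by Theorem 2. A disagreement between the two methods therefore does not by itself show that the replicas are the ones missing the truth.

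## 4 Conclusions

We have determined the order of the worst-case tolerance of the Monte Carlo replica method for the fitted predictions of polynomial theories.

In Sect. 2 we showed that it is $k^{1/4}$ in degrees two and three, and $\sqrt{k/\log k}$ in each higher degree. The same orders govern the largest bias-to-variance ratio that a closure test on the fitted data can return. In Sect. 3 we showed that flat and Jeffreys priors admit no such bound over quadratic theories, and that the replica bounds do not extend to individual coefficients.

The constants in the proofs have not been optimised, so the results describe scaling and do not supply a numerical tolerance for a given fit. They also assume a correct theory, a known covariance and exact global minimisation. They do not cover non-polynomial parametrisations such as neural networks, ratio observables, or cross-validation stopping. It would be useful to know whether the product structure of simultaneous PDF and quadratic SMEFT fits restores the exponent $1/4$.

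## A The secant directions of a polynomial theory

We prove Eq. (2.8) by a standard counting argument; see Ref. [18] for related covering bounds. Warren's theorem [19] states that $m\ge j$ real polynomials of degree at most $D$ in $j$ variables realise at most $(4eDm/j)^j$ sign vectors in $\{\pm1\}^m$.

Take $N$ unit secants of $\mathcal T$ at mutual distances at least $\epsilon\le2$. A random hyperplane through the origin separates any given pair with probability at least $\epsilon/\pi$. Let $m=\lceil2\pi\epsilon^{-1}\log N\rceil+2k$. By a union bound, there are vectors $z_1,\dots,z_m$ whose inner products with the $N$ secants give $N$ distinct sign vectors in $\{\pm1\}^m$.

These are sign vectors of the polynomials $z_i\cdot(t(c)-t(c'))$ in $2k$ variables. Hence $N\le(2eDm/k)^{2k}$. Writing $y=\log N/(2k)$, we obtain
$$
e^y\le2eD\,(4\pi y/\epsilon+3),
$$
and so $\log N\le Ck\log(CD/\epsilon)$.

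Dudley's inequality [12] bounds $\mathbb EW(Z)$ by $C\int_0^2\sqrt{\log N(\epsilon)}\,d\epsilon$, where $N(\epsilon)$ is the largest such $N$. Thus $\mathbb EW(Z)\le C\sqrt{k\log(2D)}$. Since $W$ is $1$-Lipschitz, its variance is at most $1$, and Eq. (2.8) follows.

## B Additional analytic example: the Jeffreys prior

We complete the proof of Proposition 5. Take $\Sigma=I$, parameters $(c_1,v)\in\mathbb R\times\mathbb R^2$ with true value $0$, and
$$
t(c_1,v)=\big(Hc_1,\ \kappa c_1(c_1-1),\ c_1v,\ |v|^2\big),\qquad\kappa\ge1.
$$
The Jeffreys density is the volume spanned by the columns of the Jacobian. It equals $|c_1|\,(c_1^2+4|v|^2)^{1/2}\,\nu$, where $\nu$ is the length of the part of $\partial t/\partial c_1$ orthogonal to the other two columns. This length satisfies
$$
\kappa^2(2c_1-1)^2\le\nu^2\le\kappa^2(2c_1-1)^2+H^2+|v|^2.
$$

Substitute $c_1=-y/\kappa$ on $c_1<1/2$, and $c_1=1+y/\kappa$ on $c_1>1/2$. On both halves, the second prediction has modulus at least $|y|/2$. For fixed data and $H$, the unnormalised posterior density in $(y,v)$ is therefore bounded by a polynomial times $\exp(-(y^2+|v|^4)/C)$, uniformly in $\kappa$.

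Let $\kappa\to\infty$ and apply dominated convergence. The first half contributes nothing, because of the factor $|c_1|$. On the second half, the prediction tends to $(H,y,v,|v|^2)$, with limiting density proportional to
$$
(1+4|v|^2)^{1/2}\exp\Big(-\tfrac12\big|(y,v,|v|^2)-d'\big|^2\Big),
$$
where $d'$ denotes the last four datapoints. The first two moments converge as well. Hence $\liminf b\ge H$, while $s$ tends to a finite limit which does not depend on $H$. Choosing $H$ large and then $\kappa$ large proves the claim, again by Fatou's lemma.
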